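# Dominance Problems on Streams with Deletions Reduce to Emptiness Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-dominance norm of multiple signals depends only on which tuples are present in the stream, and not on how often they occur. The same holds for every function of the upper envelope of the signals, and for graph problems in which repeated edges are ignored. We determine which of these *support problems* can be solved with few passes and small space when the stream has deletions and the final multiplicities are unrestricted.

An *emptiness query* asks whether any tuple from a given set is present. We show that every randomized $p$-pass, $s$-bit algorithm for a support problem over a universe of size $N$ can be simulated by $O(ps\log^4N)$ emptiness queries in $O(p\log N)$ rounds, provided it is correct on streams of quasi-polynomial length. For streams of length $N^{O(1/\alpha)}$ the bound is $O((ps)^{1+\alpha}\log^5N)$. The simulation covers promise, search and approximation problems, and preserves the approximation ratio. We place no bound on its running time.

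The number of queries is nearly optimal, and so is the trade-off we obtain between queries and rounds. As an application, consider isomorphism-invariant problems on bounded-degree graphs without isolated vertices. For these, multi-pass streaming in our model is polynomially equivalent, up to logarithmic factors, to the adjacency-list query model of property testing.

## 1 Introduction

A data stream often interleaves many signals over a common domain. Cormode and Muthukrishnan [7] asked which cumulative measures of such signals can be computed in small space. They showed that the max-dominance norm $\sum_i\max_j a_{i,j}$ can be approximated, even if earlier tuples may be deleted. They also showed that several close relatives, such as min-dominance, cannot. They closed by asking what other measures can be computed efficiently.

There is a simple reason why max-dominance is tractable. It is the size of the union of the sets $\{i\}\times\{1,\dots,a_{i,j}\}$. This size can be estimated by testing whether the union meets random sets of various densities. Each test asks only whether the stream contains a tuple of a specified kind, and one counter answers it.

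A streaming algorithm can apparently do much more. It can take linear combinations, exploit cancellations, and react to the order of the updates. We prove that, for measures that ignore repetitions and algorithms that tolerate deletions, all of this can be replaced by a slightly longer sequence of such tests.

### 1.1 Data Stream Model

Let $U$ be a universe of size $N\ge4$. A stream is a sequence of insertions and deletions of elements of $U$. An element may be inserted many times, and only a copy that is present may be deleted. The *support* $Z\subseteq U$ is the set of elements whose final multiplicity is positive.

An algorithm makes $p$ passes over a stream of length at most $m$ and keeps $s$ bits between updates. Its output is computed from its final memory. Computation and access to random bits are free. The error probability is $1/3$ unless stated otherwise, and logarithms are to base 2.

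### 1.2 Support Problems and Their Relevance

A *support problem* assigns a set of acceptable answers to each $Z\subseteq U$. An algorithm must solve it whatever the final multiplicities are. A promise is expressed by making every answer acceptable for the sets that violate it.

For multiple signals, take $U$ to be the set of tuples $(i,a)$ with $i\le n$ and $1\le a\le M$. Approximating any function of the upper or lower envelope is then a support problem. So is approximating the relative count or relative sum dominance of [7], once the name of the signal is included in the tuple. Means and medians that count repeated values are not support problems. Other examples arise when $U$ is a set of possible edges or points.

An *emptiness query*, also called an OR query or group test, names a set $T\subseteq U$ and learns whether $Z\cap T=\emptyset$. Queries in the same *round* are chosen before any of them is answered. For signals, a query asks whether the substream of tuples in $T$ has max-dominance zero.

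### 1.3 Our Results

1. We simulate any randomized $p$-pass, $s$-bit algorithm for a support problem by emptiness queries, adding at most $1/100$ to its error (Theorem 2). Correctness on streams of quasi-polynomial length yields $O(ps\log^4N)$ queries. Polynomial length costs a further factor $(ps\log N)^\alpha$, for any fixed $\alpha>0$. Thus a decision or estimation problem on the support has an algorithm with polylogarithmic passes and space, on streams of a sufficiently large polynomial length, exactly when polylogarithmically many queries solve it.

2. With a factor $b$ more queries, the simulation uses $O(\log_bN)$ rounds per pass. We give a problem that needs $\Omega(N^{1/(2r+2)})$ queries in $r$ rounds, for $r$ up to order $\log N/\log\log N$. On polynomial-length streams it takes a constant number of passes and polylogarithmic space (Theorem 3).

3. For isomorphism-invariant problems on bounded-degree graphs without isolated vertices, $q$ emptiness queries can be replaced by $O(q^3)$ adjacency-list queries (Theorem 4). Every polynomial query lower bound for such a problem therefore gives a polynomial lower bound on $ps$ in our model.

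Unrestricted multiplicities are necessary. If all final multiplicities are 0 or 1, a single counter gives $|Z|$ exactly, which takes $\Omega(N)$ emptiness queries by reduction from set disjointness. Our simulation also uses deletions, and we make no claim about algorithms for insertion-only streams.

### 1.4 Related Work

Stoev and Taqqu [19] estimate $L_p$ norms of the envelope using max-stable sketches. Under additive updates, sketchability has been characterized for norms [3] and for nearly all sums of a function of one frequency [5].

The closest results reduce streaming algorithms to linear sketches. Li, Nguyen and Woodruff [17] proved such a reduction for extremely long streams, and Ai et al. [2] extended it to strict streams and multiple passes. Kallaugher and Price [15] showed that it can fail for restricted streams. One-pass reductions for short streams are due to Hosseini, Lovett and Yaroslavtsev [12] for modular updates, and to Jiang, Liu and Yu [14] for integer updates. Khanna et al. [16] sharpened [17] for scale-invariant problems, and obtained a lower bound for diameter from the span of the sketch's columns. These reductions end with a general linear sketch. Ours ends with a Boolean decision tree on the support, and handles many passes and short streams together.

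Assadi, Chakrabarty and Khanna [4] compare linear and OR queries for graph connectivity. Loff and Mukhopadhyay [18] study deterministic lifting theorems for equality gadgets. Our theorem is a randomized lifting theorem, and like Göös, Pitassi and Watson [11] we simulate the whole transcript.

Several other ingredients have precedents. Random blocks followed by one correcting block are used in [12]. Lemma 2 plays the role that Chang's lemma plays there; an entropy proof of Chang's lemma appears in [13]. Hiding a shift under binomial noise is a technique from differential privacy [8]. The sampling argument in Lemma 4 follows Clarkson [6].

## 2 Support Problems Using Emptiness Queries

We begin with the easy direction.

**Theorem 1.** *A support problem that is solved by $q$ emptiness queries in $r$ rounds can be solved, with the same error, in $r$ passes and $O(q\log m)$ bits. It can also be solved in $q$ passes and $O(q+\log m)$ bits.*

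*Proof.* To answer the query $T$, count insertions minus deletions of elements of $T$. Multiplicities are nonnegative, so the count is zero exactly when $Z\cap T=\emptyset$. Use one pass per round, or one per query, and keep the answers. □

We will also need a standard group testing procedure.

**Lemma 1.** *Let $T\subseteq U$, and let $d=|Z\cap T|$ be unknown. For any constant $a$, there is a two-round procedure that, with probability $1-N^{-a}$, lists $Z\cap T$ using $O((d+\log N)\log N)$ queries.*

*Proof.* In the first round, query $T$ itself, which settles the case $d=0$. Also query $O(\log N)$ random subsets of $T$ of density $2^{-j}$, for each $0\le j\le\log N+3$. Such a subset misses $Z$ with probability at most $\exp(-1)$ if $2^j\le d$, and at least $3/4$ if $2^j\ge4d$. Let $\hat d$ be the least $2^j$ for which most subsets miss $Z$. By Chernoff bounds, $d<\hat d<8d$ with the required probability.

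In the second round, query $O(\hat d\log N)$ random subsets of density $1/(2\hat d)$, and discard the elements of those that miss $Z$. Each query discards a given element of $T\setminus Z$ with probability at least $1/(4\hat d)$. A union bound finishes the proof. □

## 3 Simulation via Heavy-Tailed Multiplicities

### 3.1 Our Result

We assume $ps\le N$, since $N$ queries in one round always determine $Z$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $2\le b\le N$ be an integer, and put*
$$L=\lceil\log_bN\rceil,\qquad k=\lceil C\,psL\log N\rceil,\qquad m=4N(b^2k^6)^{2L+2}.$$
*Suppose a randomized $p$-pass, $s$-bit algorithm solves a support problem with error $\delta$ on streams of length at most $m$. Then the problem can be solved with error $\delta+1/100$ by $O(b\,ps\,L^2\log^2N)$ emptiness queries in $4p(L+1)$ rounds.*

Three choices of $b$ are of particular interest. Here $0<\alpha\le1/2$.

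| $b$ | Stream length $m$ | Queries | Rounds |
|---|---|---|---|
| $2$ | $N^{O(\log(ps\log N))}$ | $O(ps\log^4N)$ | $O(p\log N)$ |
| $\lceil(ps\log N)^\alpha\rceil$ | $N^{O(1/\alpha)}$ | $O((ps)^{1+\alpha}\log^5N)$ | $O(p\log N)$ |
| $\lceil N^\alpha\rceil$ | $N^{O(1/\alpha)}$ | $O(\alpha^{-2}psN^\alpha\log^2N)$ | $O(p/\alpha)$ |

In the last two rows, the bound on $m$ follows from $k=b^{O(1/\alpha)}$ and $b^L\le N^2$.

**Corollary 1.** *There is an absolute constant $C_0$ such that, for any family of support problems whose acceptable answers form intervals of real numbers, the following are equivalent.*

1. *The problem can be solved in $\mathrm{polylog}(N)$ passes and space on streams of length at most $N^{C_0}$.*
2. *It can be solved by $\mathrm{polylog}(N)$ emptiness queries.*
3. *For every $m$, it can be solved in $\mathrm{polylog}(N)$ passes and $\mathrm{polylog}(N)+O(\log m)$ bits on streams of length at most $m$.*

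This follows from Theorem 1 and the second row of the table with $\alpha=1/2$. Taking a median of repetitions restores the error to $1/3$.

### 3.2 Idealized Algorithm

This subsection is only motivation. Suppose the streaming algorithm maintains a linear sketch $\sum_ez_ev_e$, where $z_e$ is the multiplicity of $e$ and $v_e\in\mathbb R^s$. We are free to choose the multiplicities on $Z$.

Give a small random sample of $Z$ huge random multiplicities. Give a larger sample much smaller ones, and continue in this way. If $v_e$ lies in the span of elements with much larger multiplicities, then their noise hides the contribution of $e$. So we need only find, level by level, the elements outside the span of the earlier levels. There are few of these, because the span of a random sample contains most of $Z$.

Three obstacles remain.

1. **What replaces the span?** A general algorithm has no vectors $v_e$. We define a closure operation from its memory states, and bound its rank by an entropy argument.
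2. **How is the error controlled over many passes?** We must condition on earlier memory states, which have exponentially small probability. We therefore prove a multiplicative approximation with an exponentially small additive term.
3. **How is circularity avoided?** The closure depends on the memory states that we are trying to sample. We split the stream in two, and use each half to define the closure while simulating the other.

### 3.3 Random Streams and Their Transcripts

Put $c=ps$, $R=b^2k^6$ and $t=R^{2L+2}$. Then $m=4Nt$ and $t\ge N^4k^{12}$. All estimates below assume that $C$ is large enough.

Give each $e\in U$ an independent *level* $\lambda(e)\in\{0,\dots,L\}$ with $\Pr[\lambda(e)\le l]=b^{l-L}$. Write $U_l$ and $U_{\le l}$ for the elements of level exactly $l$ and at most $l$. Define, independently for each $e$,
$$\sigma(e)=R^{L-\lambda(e)},\qquad \zeta_e=k\sigma(e)+\mathrm{Bin}(2\sigma(e)^2,\tfrac12)-\sigma(e)^2 .$$
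By Hoeffding's inequality, $0<\zeta_e<2k\sigma(e)$ except with probability $2\exp(-k^2)$. The scales $\sigma(e)$ have a power-law tail of small index, as do the stable variables of [7]. There such variables define the sketch, whereas here they define the input.

For $Y\subseteq U$, let $z^Y$ equal $\zeta$ on $Y$ and zero elsewhere. The *random stream for $Y$* has $2t+1$ blocks. For $j\le2t$, block $j$ inserts an independent uniformly random subset $x_j\in\{0,1\}^U$. The last block subtracts the vector $w=\sum_jx_j-z^Y$ by unit updates in a fixed order. Except with probability $2N\exp(-k^2)$, this is a legal stream of length at most $m$ with support $Y$.

Fix all coins of the streaming algorithm, and extend it arbitrarily to illegal or overlong streams. Its *transcript* lists its memory after each block of each pass. Let $\tau$ be any candidate prefix of a transcript, that is, any sequence of at most $p(2t+1)$ strings of $s$ bits. Let $A_j(\tau)$ be the set of values of $x_j$ that produce all the transitions of block $j$ recorded in $\tau$. Define $W(\tau)$ in the same way for $w$. Put
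$$\pi(\tau)=\prod_{j\le2t}2^{-N}|A_j(\tau)|.$$
This weight depends on neither the support nor the levels. We ignore prefixes of weight zero.

Let $y_j$ be independent and uniform on $A_j(\tau)$. For fixed levels, the probability of $\tau$ on the random stream for $Y$ is
$$P_Y(\tau)=\pi(\tau)\Pr\Big[\sum_jy_j-z^Y\in W(\tau)\Big]\le\pi(\tau).\tag{1}$$

For a sequence $\beta$ of $p$ memory states, let $\pi_\beta$ be the law of the transcript when the last block of pass $i$ simply overwrites the memory with $\beta_i$. Then $\pi_\beta(\tau)=\pi(\tau)$ whenever $\tau$ agrees with $\beta$. So every set $\mathcal E$ of prefixes of a common length satisfies
$$\pi(\mathcal E)\le\sum_\beta\pi_\beta(\mathcal E)\le2^c.\tag{2}$$

Divide each pass into two *phases*: blocks $1,\dots,t$, and the remaining blocks. Number the phases $\phi=1,\dots,2p$, and let $\tau_\phi$ be the prefix through phase $\phi$. The *silent group* $\Gamma_\phi$ is $\{t+1,\dots,2t\}$ for odd $\phi$ and $\{1,\dots,t\}$ for even $\phi$. For $j\in\Gamma_\phi$ we have $A_j(\tau_\phi)=A_j(\tau_{\phi-1})$.

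### 3.4 The Closure

Let $\mathbf 1_e$ be the unit vector at $e$. For a random integer vector $V$, define its *overlap* in direction $e$ as
$$\mathrm{ov}_e(V)=\sum_v\min\{\Pr[V=v],\ \Pr[V=v+\mathbf 1_e]\}.$$
This is translation invariant and concave in the law of $V$. Hence adding an independent vector to $V$ cannot decrease it.

For $B\subseteq U$, let $\xi_B$ have independent fair bits on $B$ and zeros elsewhere. For a group $\Gamma$ and a prefix $\tau$, put
$$o_\Gamma(\tau;B,e)=\frac1t\sum_{j\in\Gamma}\mathrm{ov}_e(y_j-\xi_B).$$

**Definition 1.** *The closure of $B$ in phase $\phi$ is*
$$\mathrm{cl}_\phi(B)=B\cup\{e:\ o_{\Gamma_\phi}(\tau_{\phi-1};B,e)\ge1/20\}.$$

The closure is monotone in $B$, and it is known at the start of phase $\phi$. We do not need it to be idempotent. We first bound its rank.

**Lemma 2.** *Outside a set of $\pi$-weight at most $\exp(-k)$, every full transcript has the following property. If elements $e_1,\dots,e_r$ and phases $\phi_1,\dots,\phi_r$ satisfy $e_u\notin\mathrm{cl}_{\phi_u}(\{e_1,\dots,e_{u-1}\})$ for all $u$, then $r\le64c$.*

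*Proof.* Call a full transcript $\tau$ *regular* if

- (i) $\pi(\tau)\ge2^{-4tc}$, and
- (ii) $o_{\Gamma_\phi}(\tau;B,e)\le o_{\Gamma_\phi}(\tau_{\phi-1};B,e)+1/20$ for all $\phi$, $B$ and $e$.

There are $2^{(2t+1)c}$ full transcripts, so those violating (i) have weight at most $2^{-tc}$.

For (ii), fix $\beta,\phi,B,e$ and reveal the transcript under $\pi_\beta$. Given a prefix, the $x_j$ are independent and uniform on the sets $A_j$. Reading block $j$ partitions $A_j$ and selects a part with probability proportional to its size. By concavity of the overlap, $t\cdot o_{\Gamma_\phi}(\,\cdot\,;B,e)$ is a supermartingale. It can change at only $pt$ fixed steps, and by at most 1 at each. By Azuma's inequality, it rises by $t/20$ between $\tau_{\phi-1}$ and $\tau$ with probability at most $\exp(-t/(800p))$. By (2), the irregular transcripts have total weight at most
$$2^{-tc}+2^c\cdot2p\,2^NN\exp(-t/(800p))\le\exp(-k).$$

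Now let $\tau$ be regular. At least half of the phases $\phi_u$ have the same silent group $\Gamma$. Pass to this subsequence, of length $r'\ge r/2$. It still satisfies the hypothesis, because the closure is monotone. Put $B_u=\{e_1,\dots,e_u\}$ and $V_{j,u}=y_j-\xi_{B_u}$, where $y_j$ is uniform on $A_j(\tau)$. By (ii), the average of $\mathrm{ov}_{e_u}(V_{j,u-1})$ over $j\in\Gamma$ is less than $1/10$.

Write $V_{j,u}=V_{j,u-1}-\varepsilon\mathbf 1_{e_u}$, with $\varepsilon$ an independent fair bit. The best guess of $\varepsilon$ from $V_{j,u}$ errs with probability $\mathrm{ov}_{e_u}(V_{j,u-1})/2$. Let $h_2$ be the binary entropy function. Fano's inequality gives
$$H(V_{j,u})-H(V_{j,u-1})=I(\varepsilon;V_{j,u})\ge1-h_2\big(\mathrm{ov}_{e_u}(V_{j,u-1})/2\big).$$
By concavity of $h_2$, the average of this gain over $\Gamma$ is at least $1-h_2(1/20)>0.71$.

By (i), the average of $H(V_{j,0})$ over $\Gamma$ is at least $N-4c$. On the other hand, $V_{j,r'}$ takes at most $3^{r'}2^{N-r'}$ values, so its entropy is at most $N+0.585r'$. Thus $0.125r'\le4c$, and $r\le2r'\le64c$. □

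Next we show that elements in the closure are hidden by noise of a larger scale.

**Lemma 3.** *Fix the levels, a prefix $\tau_{\phi-1}$ and sets $S\subseteq Z$. Suppose that each $e\in Z\setminus S$ has a set $B_e\subseteq S$ and a positive integer $\rho_e\le\sqrt t$ such that*
$$e\in\mathrm{cl}_\phi(B_e),\qquad \sigma(f)\ge\rho_e\ \text{ for all }f\in B_e,\qquad \sum_{e\in Z\setminus S}\frac{\sigma(e)}{\rho_e}\le k^{-4}.$$
*Then every extension $\tau_\phi$ satisfies*
$$|P_Z(\tau_\phi)-P_S(\tau_\phi)|\le O(k^{-2})\,P_Z(\tau_\phi)+O(N\exp(-k))\,\pi(\tau_\phi).$$

*Proof.* Let $\Lambda(Y)=P_Y(\tau_\phi)/\pi(\tau_\phi)$, the probability that appears in (1). Take $S\subseteq Y\subset Z$ and $e\in Z\setminus Y$, and put $\epsilon_e=k^2\sigma(e)/\rho_e$. We claim that each of $\Lambda(Y)$ and $\Lambda(Y\cup\{e\})$ is at most $\exp(\epsilon_e)$ times the other, plus $O(\exp(-k))$. Since $\sum_e\epsilon_e\le k^{-2}$, adding the elements of $Z\setminus S$ one at a time then proves the lemma.

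Write $\rho=\rho_e$, and note that $\rho\ge k^4\sigma(e)$. For $j\in\Gamma_\phi$, let $o_j=\mathrm{ov}_e(y_j-\xi_{B_e})$. These blocks are silent, so the $o_j$ are the same for $\tau_\phi$ as for $\tau_{\phi-1}$. Their average is therefore at least $1/20$. Let $J$ index the $\rho^2$ largest of them, so that $\sum_{j\in J}o_j\ge\rho^2/20$.

For each $f\in B_e$, the variable $\zeta_f$ contains at least $\rho^2$ independent fair bits. Assign one to each $j\in J$. This gives
$$\sum_jy_j-z^Y=V_0+\sum_{j\in J}V_j,$$
where the summands on the right are independent and $V_j$ is distributed as $y_j-\xi_{B_e}$.

Let $\mu$ be the law of $V_j$, and put $\mu'(v)=\min\{\mu(v),\mu(v+\mathbf 1_e)\}$. Then $\mu'$ has mass $o_j$, and $\mu(v)\ge(\mu'(v)+\mu'(v-\mathbf 1_e))/2$. So we can generate $V_j$ as a mixture in which, with probability $o_j$, it is a sample from $\mu'/o_j$ plus an independent fair bit times $\mathbf 1_e$. Let $K$ count the indices $j$ for which this case occurs. Then
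$$\sum_jy_j-z^Y=V'+X\mathbf 1_e,$$
where $X\sim\mathrm{Bin}(K,\frac12)$ given $(V',K)$. Adding $e$ to $Y$ replaces $X$ by $X-\zeta_e$.

By Chernoff bounds, $K\ge\rho^2/40$ and $|\zeta_e|\le2k\sigma(e)$, except with probability $O(\exp(-k))$. Condition on $V'$ and on such values of $K$ and $h=\zeta_e$. Then $|h|\le\sqrt{kK}$ and $K\ge64k$. For $|v-K/2|\le2\sqrt{kK}$,
$$\left|\ln\frac{\Pr[X=v+1]}{\Pr[X=v]}\right|=\left|\ln\frac{K-v}{v+1}\right|\le20\sqrt{k/K}.$$
Moreover $20|h|\sqrt{k/K}\le\epsilon_e$, and $\Pr[|X-K/2|>\sqrt{kK}]\le2\exp(-2k)$. Hence, for every set $I$ of integers and either sign,
$$\Pr[X\in I]\le\exp(\epsilon_e)\Pr[X\in I\pm h]+2\exp(-2k).$$
Apply this to $I=\{v:V'+v\mathbf 1_e\in W(\tau_\phi)\}$ and to $I+h$. Averaging proves the claim. □

### 3.5 Our Algorithm

The query algorithm draws the coins of the streaming algorithm and the levels. It maintains a set $S\subseteq Z$ of discovered elements and a subset $B\subseteq S$, both initially empty. For each phase $\phi=1,\dots,2p$ it performs two steps.

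**Discovery.** For $l=0,\dots,L$:

1. Use Lemma 1 to list the elements of $Z$ in $U_l\setminus\big(S\cup\mathrm{cl}_\phi(B\cap U_{\le l-1})\big)$, and add them to $S$.
2. While some element of $S\cap U_l$ lies outside $\mathrm{cl}_\phi(B\cap U_{\le l})$, add the first such element to $B$.

**Sampling.** Extend $\tau_{\phi-1}$ to $\tau_\phi$ with probability $P_S(\tau_\phi)/P_S(\tau_{\phi-1})$, and abort if the denominator is zero. This step makes no queries.

**Output.** After the last phase, return the answer given by the final memory state.

Until the end of the proof, we analyze the algorithm as though every listing were correct.

### 3.6 Query Requirement

Fix $Z$. The levels $\lambda$ and a full transcript $\tau$ together determine all the discovery steps. Call the pair $(\lambda,\tau)$ *good* if both of the following hold:

- At most $6kb(L+1)$ elements are discovered in total.
- In every phase, the hypothesis of Lemma 3 holds after discovery.

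**Lemma 4.** *For each regular $\tau$, the pair $(\lambda,\tau)$ is good with probability at least $1-\exp(-k/2)$ over $\lambda$.*

*Proof.* Let $\mathcal F$ consist of $Z$ and all sets $Z\setminus\bigcap_\phi\mathrm{cl}_\phi(D_\phi)$, where $D_1\subseteq\dots\subseteq D_{2p}\subseteq U$ and $|D_{2p}|\le64c(L+1)$. This family does not depend on $\lambda$. A chain is specified by its elements and the phases in which they first appear, so
$$|\mathcal F|\le1+(2pN+1)^{64c(L+1)}\le\exp(k/4).$$

For each $E\in\mathcal F$ and $0\le l\le L$, each of the following fails with probability at most $\exp(-k)$. The second uses a Chernoff bound.

- (a) If $|E|b^{l-L}\ge k$, then $E\cap U_{\le l}\ne\emptyset$.
- (b) $|E\cap U_{\le l}|\le6\max\{k,|E|b^{l-L}\}$.

With probability at least $1-\exp(-k/2)$ they all hold. Assume that they do.

Let $C_{\phi,l}=\mathrm{cl}_\phi(B\cap U_{\le l})$, evaluated after discovery in phase $\phi$, for $-1\le l\le L$. By monotonicity and induction on $l$, the set $C_{\phi,l}$ contains $Z\cap U_{\le l}$. Indeed, an element of $Z\cap U_l$ either lies in $C_{\phi,l-1}$, or lies in $S$ and is handled by step 2.

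The elements added to $B$ at any one level, over all phases, form a sequence as in Lemma 2. Hence $|B|\le64c(L+1)$. It follows that, for $l\ge0$, the set
$$E_l=Z\setminus\bigcap_\phi C_{\phi,l}$$
belongs to $\mathcal F$ and misses $U_{\le l}$. By (a), $|E_l|\le kb^{L-l}$. This bound also holds for $E_{-1}=E_{-2}=Z$. Then (b) gives
$$|E_l\cap U_{l'}|\le6kb^{l'-l}\qquad\text{for }l'>l.\tag{3}$$
Every element discovered at level $l$ lies in $E_{l-1}$. So at most $6kb$ elements are discovered at each level.

Now fix a phase $\phi$, and let $e\in Z\setminus S$ have level $l'$. Since $e$ was not discovered, it lies in $C_{\phi,l'-1}$. Let $l\ge-1$ be least with $e\in C_{\phi,l}$, and take $B_e=B\cap U_{\le l}$ and $\rho_e=R^{L-l}\le\sqrt t$. These meet the first two conditions of Lemma 3.

For the third, note that $e\in E_{l-1}$. By (3), at most $6kb^{d+1}$ elements have given values of $l$ and $d=l'-l\ge1$. Therefore
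$$\sum_{e\in Z\setminus S}\frac{\sigma(e)}{\rho_e}\le(L+1)\sum_{d\ge1}\frac{6kb^{d+1}}{R^d}\le\frac{12(L+1)kb^2}{R}\le k^{-4}.\qquad\square$$

### 3.7 Accuracy

*Proof of Theorem 2.* Draw $\lambda$, and then draw $\tau$ from $P_Z$. The two are correlated, but (1) bounds $P_Z$ by $\pi$, which does not depend on $\lambda$. So by (2) and Lemmas 2 and 4, the pair fails to be good with probability at most
$$\eta=\exp(-k)+2^c\exp(-k/2).$$
In particular, in each phase the hypothesis of Lemma 3 fails with probability at most $\eta$. This hypothesis depends only on $\lambda$ and $\tau_{\phi-1}$.

Couple the true and simulated transcripts one phase at a time. For nonzero nonnegative vectors $u,v$, the total variation distance between $u/\|u\|_1$ and $v/\|v\|_1$ is at most $\|u-v\|_1/\|u\|_1$. So for fixed levels, the probability that the two runs agree on a given $\tau_{\phi-1}$ and then diverge is at most
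$$\sum_{\tau_\phi\text{ extending }\tau_{\phi-1}}|P_Z(\tau_\phi)-P_S(\tau_\phi)|.$$
This bound also holds if the simulation aborts. Summing with Lemma 3 and (2), the runs diverge with probability at most
$$2p\big(\eta+O(k^{-2})+O(N2^c\exp(-k))\big).$$

There are three other sources of error. The pair may not be good. The random stream may fail to be a legal stream of length at most $m$ with support $Z$. One of the $2p(L+1)$ listings may fail. Since $k\ge Cps\log N$, all these probabilities sum to less than $1/100$ for large $C$ and a large constant in Lemma 1. Averaging over the coins of the streaming algorithm gives error at most $\delta+1/100$.

Each listing takes two rounds. Outside the events above, the number of queries is
$$O(kbL\log N+pL\log^2N)=O(b\,ps\,L^2\log^2N).$$
We stop the algorithm if it exceeds this budget. □

## 4 Hardness Results

### 4.1 Optimality of the Simulation

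The number of queries cannot be sublinear in the space by more than logarithmic factors. Reporting $Z\cap T$ for a fixed set $T$ of size $d$ takes $d$ counters, and it takes at least $d-1$ queries.

The increase in rounds is also necessary. Let $\nu$ be prime and let $U=\mathbb F_\nu^2$, so that $N=\nu^2$. The *line cover problem* asks for the least number of lines that cover $Z$, capped at $d=\lceil\log N\rceil$.

**Theorem 3.** *Line cover can be solved in $1+\lfloor\log_\nu m\rfloor$ passes and $\mathrm{polylog}(Nm)$ bits. If $r\ge1$ and $(r+1)^{r+1}\le\nu$, then solving it in $r$ rounds requires $\Omega(N^{1/(2r+2)})$ emptiness queries.*

On polynomial-length streams this is a constant number of passes. Yet polylogarithmically many queries require $\Omega(\log N/\log\log N)$ rounds, which matches Theorem 2 with $b=\lceil\log N\rceil$.

*Proof.* Let $v_e\in\mathbb F_\nu^D$, with $D=\binom{d+2}2$, list the values at $e$ of the monomials of degree at most $d$. The span of $\{v_e:e\in Z\}$ determines which products of at most $d$ affine forms vanish on $Z$. It therefore determines the answer.

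We grow a subspace $V$ of this span, starting from zero. Before pass $a=0,1,\dots$, the invariant is that $\nu^a$ divides the multiplicity $z_e$ whenever $v_e\notin V$. During the pass, maintain $D+O(\log m)$ independent integer sums $\sum_{v_e\notin V}z_e[g_ev_e]$. Here the $g_e\in\mathbb F_\nu$ are independent and uniform, and the brackets lift entries to $\{0,\dots,\nu-1\}$.

Divide each sum by $\nu^a$ and reduce modulo $\nu$. The results are independent uniform vectors in the span of those $v_e\notin V$ for which $\nu^{a+1}\nmid z_e$. They generate that span except with probability $1/(10m)$. Adding them to $V$ restores the invariant. Once $\nu^a>m$, we have the whole span.

For the lower bound, let $g=\lfloor\nu^{1/(r+1)}\rfloor\ge r+1$. For $j=1,\dots,r+1$, independently choose a uniform nonvertical line and a uniform subset $Z_j$ of it of size $n_j=g^{r+2-j}$. Write $Z_{\le j}$ and $Z_{>j}$ for the corresponding unions.

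The set $Z_{\le r}$ is covered by $r$ lines. With probability at least $9/10$ the chosen lines are distinct. In that case $Z_{\le r+1}$ is not covered by $r$ lines, since each chosen line contains more than $r$ of its points.

Fix a nonempty set $T$ of density $\theta$. A point lies in $Z_j$ with probability $n_j/N$, and two distinct points both do with probability at most $(n_j/N)^2$. By Chebyshev's inequality, $T$ misses $Z_j$ with probability at most $1/(\theta n_j)$. Independently, it meets $Z_{>j}$ with probability at most $2\theta n_j/g$. Both happen with probability at most $2/g$.

Take an algorithm with at most $q$ queries on every branch. Consider an ideal run in which round $j$ is answered according to $Z_{\le j}$. The queries of round $j$ are then independent of $Z_j$ and $Z_{>j}$. So, except with probability $2q/g$, the actual runs on both $Z_{\le r}$ and $Z_{\le r+1}$ coincide with the ideal run. Correctness forces $2q/g\ge1/3-1/10$. □

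### 4.2 Bounded-Degree Graphs

Fix $\Delta$, and let $U$ be the set of pairs of $n$ vertices. Consider a support problem with the promise that $Z$ is a graph whose degrees all lie between 1 and $\Delta$. Suppose its acceptable answers depend only on the isomorphism class of the graph. A *list query* returns the neighbors of a given vertex, as in bounded-degree property testing [10]. Constants in this subsection may depend on $\Delta$.

**Theorem 4.** *If such a problem is solved with error $\delta$ by $q\ge1$ emptiness queries, then it is solved with error $\delta+1/100$ by $O(q^3)$ list queries.*

*Proof.* Choose constants $C_1\ll C_2\ll C_3$, all large, and put $\gamma=1/(C_1q)$. If $n\le C_3q^3$, read the whole graph. Otherwise, we simulate the given algorithm on a copy of the graph relabeled by a uniformly random bijection $\psi$.

*Exposing the labels.* We reveal $\psi$ gradually. The state consists of a partial labeling and a set $F$ of label pairs known to be non-edges. An unlabeled vertex $u$ is *compatible* with an unused label $a$ if $\{a,\psi(x)\}\notin F$ for every labeled neighbor $x$ of $u$.

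To answer an emptiness query, examine its pairs in order until an edge is found. The status of a pair is already known in three cases:

- The pair lies in $F$.
- Both of its labels are used.
- One label is used, and its vertex has no unlabeled neighbor compatible with the other label.

In every other case we *probe* the pair. If it is an edge, we reveal the vertices carrying its labels. If not, we add it to $F$.

As soon as a label lies in $\lfloor\gamma n\rfloor$ pairs of $F$, we *close* it. This means revealing its vertex and then, one at a time, the labels of that vertex's neighbors. A closed label is never probed again, so $F$ has maximum degree at most $\gamma n$. We stop if more than $C_2q^2$ vertices are labeled, so at most $\gamma n$ ever are. Given the state, $\psi$ is uniform among the *valid* extensions, which are those that map no edge into $F$.

*Claim.* If $u$ is compatible with $a$, then $\Pr[\psi(u)=a]=(1\pm O(\gamma))/n$.

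For the upper bound, take a valid $\psi$ with $\psi(u)=a$, and swap the labels of $u$ and an unlabeled vertex $x$. The result is invalid only if $\psi(x)$ is $F$-adjacent to the label of a neighbor of $u$, or $a$ is $F$-adjacent to the label of a neighbor of $x$. This excludes at most $2\Delta\gamma n$ choices of $x$. The result determines both $\psi$ and $x$, so $\Pr[\psi(u)=a]\le1/(n-O(\gamma n))$. The same bound holds after $O(1)$ further labels are revealed.

For the lower bound, take a random valid $\psi$, and swap the labels of $u$ and $x=\psi^{-1}(a)$. When $x\ne u$, the result can be invalid in two ways. First, a neighbor of $u$ may have a label $F$-adjacent to $a$. By compatibility and the upper bound, this has probability $O(\gamma)$. Second, $\psi(u)$ may be $F$-adjacent to the label of a neighbor of $x$ other than $u$. Reveal $x$ and the labels of these neighbors; the upper bound again gives probability $O(\gamma)$. Each result arises from at most $n$ labelings, which proves the claim.

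*Simulating the exposure.* The simulator makes a list query at every labeled vertex, so it can decide compatibility. It first estimates the degree sum, which is at least $n$, within a factor $1\pm\gamma$. This takes $O(q^2)$ queries and succeeds with probability $0.999$. Call the estimate $\hat d$. The moves are simulated as follows.

- To reveal the vertex of a label, or the label of a vertex, choose uniformly among the compatible options.
- In a probe with one used label, give the other label to each compatible unlabeled neighbor of its vertex with probability $1/n$.
- In a probe with two unused labels, declare an edge with probability $\hat d/n^2$. Choose it uniformly among the ordered edges whose ends are unlabeled and compatible with the two labels. All but $O(\gamma n)$ ordered edges qualify, so rejection sampling takes $O(1)$ expected queries.

By the claim, applied twice in the last case, the true and simulated probabilities of every outcome agree within a factor $1\pm O(\gamma)$. A probe finds an edge with probability $\Theta(1/n)$, so the two probabilities of finding none differ by $O(\gamma/n)$. Bounding relative entropy by $\chi^2$ divergence, each probe contributes $O(\gamma^2/n)$ and each closing contributes $O(\gamma^2)$.

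At most $q$ probes find an edge. In the true process, the expected number of probes is therefore $O(qn)$, and the expected number of closings is $O(q/\gamma)$. By the chain rule, the total relative entropy is $O(q\gamma)=O(1/C_1)$. Pinsker's inequality then bounds the total variation distance by $1/1000$.

The expected number of labeled vertices is $O(C_1q^2)$. By Markov's inequality, the process stops early with probability at most $1/1000$. Likewise, the simulator exceeds a suitable budget of $O(q^2)$ list queries with probability at most $1/1000$. □

Combine this with Theorem 2 for $\alpha=1/3$. A $p$-pass, $s$-bit algorithm for streams of a sufficiently large polynomial length then yields an algorithm with $(ps)^4\,\mathrm{polylog}(n)$ list queries, and error larger by at most $1/50$. Conversely, a list query takes $O(\log n)$ emptiness queries by binary search, so Theorem 1 applies. The two models are thus polynomially equivalent, up to logarithmic factors.

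For particular problems, stronger bounds are known even without deletions, for example for Max-Cut [9]. Theorem 4 applies to all such problems at once, and uses the query lower bound as a black box.

## 5 Conclusion

Max-dominance can be estimated by asking whether tuples of specified kinds occur in the stream. We have shown that, on streams with deletions and unrestricted multiplicities, this method is universal for measures that ignore repetitions. It loses little in space and a logarithmic factor in passes. Deciding whether a new dominance measure is tractable with polylogarithmic passes and space is therefore a question about decision trees.

Two questions remain. Can the overhead in queries be made polylogarithmic for all $p$ and $s$ while the stream length stays polynomial? And is there an equally simple query model for randomized algorithms on insertion-only streams?
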